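# Sharp Margin Thresholds for Metric Hypothesis Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when an imperfect source metric can be repaired from a number of target examples that does not depend on the dimension. Suppose that the source is within distortion $\kappa$ of an unknown Mahalanobis metric whose squared distances are at most $1$ inside each of $K$ classes and at least $\rho$ across classes. We prove that a metric separating similar from dissimilar pairs can be learned with a dimension-free sample size if and only if $\rho>2-1/\kappa$ for $K\ge3$, and if and only if $\rho>\min\{2-1/\kappa,\,3/2\}$ for $K=2$. At or below the threshold, the sample size needed for a small constant error is linear in the dimension. At a small distance $\eta$ above it, the minimax error with $n$ examples in high dimension is of order $\min\{1,1/(\eta^2n)\}$, and weighted biased regularization attains this rate. If the metric only has to rank neighbours, the exact threshold is $3/2-1/(2\kappa)$.

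## 1. Introduction

Retrieval, verification and nearest neighbour classification all rest on a distance between examples, and *supervised metric learning* fits this distance to data. The usual model is $\|x-x'\|_M^2=(x-x')^TM(x-x')$, where $M$ is a $d\times d$ positive semi-definite matrix.

When examples are scarce, it is natural to start from a matrix $M_{\mathcal S}$ obtained on another task. Perrot & Habrard (2015) named this setting *metric hypothesis transfer learning*. They analysed a regularizer that pulls $M$ towards a weighted source $\beta M_{\mathcal S}$, together with a hinge loss that has one margin for similar pairs and another for dissimilar pairs. The margins enter their bounds only through constants.

We ask: *how far apart must the two margins be for a source of given quality to be repairable from few examples?* We measure quality by the distortion $\kappa$ between the source and a metric that solves the target task, and we write $\rho$ for the ratio of the margins. If $\rho>\kappa$, the source already separates the classes. Otherwise it may need correcting, and it may be wrong by a constant factor in a constant fraction of all directions. One might therefore expect that order $d$ examples are needed.

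We show that this happens exactly when $\rho$ does not exceed an explicit threshold.

| Use of the learned metric | Sample size is dimension-free if and only if |
|---|---|
| Separating pairs, $K\ge3$ classes | $\rho>2-1/\kappa$ |
| Separating pairs, $K=2$ classes | $\rho>\min\{2-1/\kappa,\ 3/2\}$ |
| Ranking neighbours, $K\ge2$ classes | $\rho>3/2-1/(2\kappa)$ |

In particular, a ratio of $2$ suffices for every finite distortion.

Our analysis has three ingredients. First, above the threshold, the classes are separated by a weighted source plus a matrix of rank at most $\binom K2$. Second, biased regularization is then on-average-replace-two-stable at a rate that does not depend on the regularization parameter. Third, a lower bound valid for all learners matches the threshold and, for pairs, the rate near it.

Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 contains the results and their proofs, and Section 5 concludes.

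## 2. Notations and Definitions

An example is $z=(x,y)\in\mathbb R^d\times[K]$, with $K\ge2$. We set $yy'=1$ if $y=y'$ and $yy'=-1$ otherwise. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\mathcal F}$ for the Frobenius norm and $[a]_+=\max(a,0)$. The letter $C$ denotes absolute constants. The source is a matrix $M_{\mathcal S}\succ0$.

**Definition 1** (Compatibility). *Let $\rho,\kappa>1$. A distribution $\mathcal D$ is $(\rho,\kappa)$-compatible with $M_{\mathcal S}$ if there are a matrix $M_{\mathcal T}$ and a weight $\beta>0$ such that*
$$\beta M_{\mathcal S}\preceq M_{\mathcal T}\preceq\kappa\beta M_{\mathcal S}$$
*and, for all $z,z'$ in the support of $\mathcal D$,*
$$\|x-x'\|^2_{M_{\mathcal T}}\le1\ \text{ if } y=y',\qquad \|x-x'\|^2_{M_{\mathcal T}}\ge\rho\ \text{ if } y\ne y'.$$

The second condition says that $M_{\mathcal T}$ has zero risk for the loss $[yy'(\|x-x'\|_M^2-\gamma_{yy'})]_+$ of Perrot & Habrard (2015), with margins $\gamma_1=1$ and $\gamma_{-1}=\rho$.

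The learner receives $n$ i.i.d. examples and knows $M_{\mathcal S},K,\rho,\kappa$. It knows neither $M_{\mathcal T}$ nor $\beta$. After the change of variables $x\mapsto M_{\mathcal S}^{1/2}x$, **we assume that $M_{\mathcal S}=I$**. We denote the norm and inner product of $M_{\mathcal T}$ by $\|\cdot\|_{\mathcal T}$ and $\langle\cdot,\cdot\rangle_{\mathcal T}$.

**Definition 2** (Errors). *For $M\succeq0$, $\tau\ge0$ and independent $z,z',z''\sim\mathcal D$, let*
$$\mathrm{err}_{\rm pair}(M,\tau)=\Pr\big[\mathbf 1\{\|x-x'\|_M^2\le\tau\}\ne\mathbf 1\{y=y'\}\big],$$
$$\mathrm{err}_{\rm rank}(M)=\Pr\big[y=y'\ne y''\text{ and }\|x-x'\|_M\ge\|x-x''\|_M\big].$$
*The minimax errors $\mathcal E_{\rm pair}(n,d)$ and $\mathcal E_{\rm rank}(n,d)$ are the infima, over possibly randomized learners returning $(M,\tau)$, of the largest expected error over compatible distributions.*

The sample size is *dimension-free* if $\sup_d\mathcal E(n,d)\to0$ as $n\to\infty$. To state the thresholds, put
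$$\theta=1-\frac1\kappa,\qquad \theta_K=\begin{cases}\theta&K\ge3,\\ \min\{\theta,1/2\}&K=2,\end{cases}\qquad \rho_{\rm pair}=1+\theta_K,\qquad\rho_{\rm rank}=1+\frac\theta2 .$$

For a loss $l$ and a sample $T=(z_1,\dots,z_n)$, let $L_T(M)=n^{-2}\sum_{p,q}l(M,z_p,z_q)$ and $L_{\mathcal D}(M)=\mathbb E\,l(M,z,z')$.

**Definition 3** (On-average-replace-two-stability; Perrot & Habrard, 2015). *Draw $T\sim\mathcal D^n$ and independent uniform indices $i,j\in[n]$. Let $T'$ be $T$ with its examples $i$ and $j$ redrawn. An algorithm with outputs $M^*$ on $T$ and $M'$ on $T'$ is stable with rate $\epsilon(n)$ under $\mathcal D$ if*
$$\mathbb E\,[\,l(M',z_i,z_j)-l(M^*,z_i,z_j)\,]\le\epsilon(n).$$

## 3. Related Work

### 3.1. Metric Learning with a Source

ITML (Davis et al., 2007) imposes two distance margins while staying close to a prior matrix. Bohné et al. (2014) regularize towards $\beta I$ and learn $\beta$ jointly with the metric, a device that we reuse. The theory of hypothesis transfer goes back to Kuzborskij & Orabona (2013).

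The closest work is that of Perrot & Habrard (2015). Their on-average bound compares the learned metric with the source, so it does not show that a poor source gets repaired. Their generalization bound contains $\|\beta M_{\mathcal S}\|_{\mathcal F}/\sqrt n$, which equals $\beta\sqrt{d/n}$ for the identity.

### 3.2. Sample Complexity of Metric Learning

Norm-based guarantees follow from stability (Jin et al., 2009) or from Rademacher complexity (Cao et al., 2016). Verma & Branson (2015) prove a rate $\sqrt{d/n}$ for bounded spectral norm, a matching lower bound for empirical risk minimization, and a refinement in terms of the Frobenius norm. Other analyses use a bounded condition number (Liao et al., 2015), a low-rank target (Jain et al., 2017) or a low intrinsic dimension of the data (Palias & Kabán, 2023).

Under Definition 1 the target has full rank, and its squared Frobenius distance to every multiple of the source can be of order $d$. Norm-based bounds applied to it therefore ask for order $d$ examples, whatever the value of $\rho$. We remove the dimension above the threshold and prove that no learner can do so otherwise. To our knowledge, these thresholds have not been identified before.

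### 3.3. Margins and High-Dimensional Geometry

Ashlagi et al. (2026) found sharp margin thresholds for learning classifiers in arbitrary metric spaces, which come from the triangle inequality. Ours occur in Euclidean space and come from the requirement that the output be a metric.

Several of our tools are classical. Lemma 1 is a shorted operator construction (Anderson & Trapp, 1975). Lemma 2 combines the convex hull view of large margins (Bennett & Bredensteiner, 2000) with the variance identity behind Jung's theorem. Theorem 2 adapts the dual-variable argument of leave-one-out bounds for support vector machines (Vapnik, 1998). Our hard instances use the simplex-like geometry that Hall et al. (2005) showed to bias distance-based classifiers.

## 4. Contribution

The thresholds have a simple informal explanation. In high dimension, a new example may have a component orthogonal to all the other examples. If many examples of a class have one, its squared target length is at most $1/2$. The source may underestimate this length by a factor $\kappa$, which loses $\theta/2$. A dissimilar pair suffers this loss at both ends. In a ranking, the contribution of the query cancels and the loss occurs once.

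We first build a low-rank correction of the source, then show how to learn it, then prove the lower bound. We treat ranking last.

### 4.1. Low-rank correction of the source

Throughout this part, $\mathcal D$, $M_{\mathcal T}$ and $\beta$ are as in Definition 1.

**Lemma 1** (Correction on a subspace). *Let $V$ be a subspace and $P$ the $\mathcal T$-orthogonal projection onto $V$. There is a matrix $0\preceq\Delta\preceq M_{\mathcal T}$ of rank at most $\dim V$ such that $R=M_{\mathcal T}-\beta I-\Delta$ satisfies*
$$0\le u^TRu\le\theta\,\|u-Pu\|_{\mathcal T}^2\qquad\text{for all }u.$$

*Proof.* Let $E=M_{\mathcal T}-\beta I$, so that $0\preceq E\preceq\theta M_{\mathcal T}$. Let $\Pi$ be the Euclidean projection onto $E^{1/2}V$, and set $\Delta=E^{1/2}\Pi E^{1/2}$. Then
$$u^TRu=\|(I-\Pi)E^{1/2}u\|^2=\min_{v\in V}\|u-v\|_E^2\le\theta\|u-Pu\|_{\mathcal T}^2.\qquad\square$$

**Lemma 2** (Gap between two classes). *Let $A,A'$ be nonempty finite sets of support points from two different classes. There are a vector $w$ with $\|w\|_{\mathcal T}=1$, numbers $\sigma,\sigma'\in[0,1/2]$, and $g>0$ with $g^2\ge\rho-\sigma-\sigma'$, such that:*

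1. *$\langle w,x-x'\rangle_{\mathcal T}\ge g$ and $\|x-x'\|_{\mathcal T}\le g+2$ for $x\in A$ and $x'\in A'$;*
2. *$\langle w,x_1-x_2\rangle_{\mathcal T}^2\le1-\sigma$ for $x_1,x_2\in A$, and likewise for $A'$ with $\sigma'$.*

*Proof.* All norms and inner products are those of $M_{\mathcal T}$. Let $p,p'$ be closest points of the convex hulls of $A$ and $A'$, and let $g=\|p-p'\|$. Write $p=\mathbb EX$ and $p'=\mathbb EX'$ for independent random points $X\in A$ and $X'\in A'$.

Let $\sigma=\mathbb E\|X-p\|^2$, and define $\sigma'$ likewise. Since $2\sigma$ is the mean squared distance between two independent copies of $X$, we have $\sigma\le1/2$, and similarly $\sigma'\le1/2$. Moreover
$$\rho\le\mathbb E\|X-X'\|^2=g^2+\sigma+\sigma',$$
so $g>0$. Put $w=(p-p')/g$.

For $x\in A$ we have $\|x-p\|^2+\sigma=\mathbb E\|x-X\|^2\le1$. Together with the optimality of $p$, this gives $0\le\langle w,x-p\rangle\le\sqrt{1-\sigma}$. In the same way, $\|x'-p'\|\le1$ and $0\le\langle w,p'-x'\rangle\le\sqrt{1-\sigma'}$ for $x'\in A'$. Both claims follow. $\square$

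**Theorem 1** (Low-rank witness). *Let $\rho\ge\rho_{\rm pair}+\eta$ with $\eta>0$. For every finite subset $T$ of the support there is a matrix $M^\circ=bI+\Delta$, with $b\in\{0,\beta\}$, $0\preceq\Delta\preceq2M_{\mathcal T}$ and $\operatorname{rank}\Delta\le\binom K2$, such that for all $z,z'\in T$ and $u=x-x'$,*
$$\|u\|^2_{M^\circ}\le1\ \text{ if }y=y',\qquad\|u\|^2_{M^\circ}\ge\max\Big\{1+\eta,\ \frac\beta{16}\|u\|^2\Big\}\ \text{ if }y\ne y'.$$

*Proof.* If $T$ contains only one class, take $M^\circ=0$.

Suppose first that $\theta_K=\theta$. Let $V$ be spanned by the vectors $w$ of Lemma 2, one for each pair of classes present in $T$. Take $M^\circ=\beta I+\Delta$ from Lemma 1. Then $\beta I\preceq M^\circ\preceq M_{\mathcal T}$, so only the lower bound $1+\eta$ remains to be checked. For a dissimilar pair, Lemma 2 gives $\|Pu\|_{\mathcal T}^2\ge\rho-1$. Hence
$$\|u\|^2_{M^\circ}\ge(1-\theta)\|u\|_{\mathcal T}^2+\theta\|Pu\|_{\mathcal T}^2\ge(1-\theta)\rho+\theta(\rho-1)=\rho-\theta\ge1+\eta .$$

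Otherwise $K=2$ and $\rho\ge3/2+\eta$. Order the classes so that $\sigma\le\sigma'$ in Lemma 2. Take $b=0$ and define $\Delta$ by
$$\|u\|_\Delta^2=\frac{\langle w,u\rangle_{\mathcal T}^2}{1-\sigma}.$$
This matrix has rank one and satisfies $\Delta\preceq2M_{\mathcal T}$. Similar pairs have $\|u\|_\Delta^2\le1$. Dissimilar pairs have
$$\|u\|_\Delta^2\ge\frac{\rho-\sigma-1/2}{1-\sigma}\ge1+\eta .$$
Finally $g^2\ge1/2$ implies $g\ge(g+2)/4$. Dissimilar pairs thus satisfy $\|u\|_\Delta^2\ge g^2\ge\|u\|^2_{\mathcal T}/16\ge\beta\|u\|^2/16$. $\square$

The witness need not be close to $M_{\mathcal T}$. It gives up part of the margin and leaves most of the errors of the source uncorrected.

### 4.2. On average analysis

We use weighted biased regularization, with the weight learned jointly:
$$M^*=\arg\min_{M\succeq0}\ L_T(M)+\lambda\|M\|_\circ^2,\qquad \|M\|_\circ^2=\min_{b\in\mathbb R}\big\{\|M-bI\|_{\mathcal F}^2+b^2\big\}.\tag{1}$$
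Since $\|M\|_\circ^2=\|M\|_{\mathcal F}^2-(\operatorname{tr}M)^2/(d+1)$, this norm comes from an inner product, and Problem (1) is strongly convex. The definition also gives
$$|u^TMu|\le\sqrt2\,\|u\|^2\|M\|_\circ.\tag{2}$$

Perrot & Habrard (2015) prove the stability rate $8k^2/(\lambda n)$ for $k$-Lipschitz losses. When the constraints can be met with some slack, the dependence on $\lambda$ disappears.

**Theorem 2** (Stability for every $\lambda$). *Let $l=[c]_+$, where $c(M,z,z')$ is affine in $M$ and $k$-Lipschitz for $\|\cdot\|_\circ$, and $l(M,z,z)=0$. Suppose that almost every $T\sim\mathcal D^n$ admits a matrix $M^\circ\succeq0$ with $\|M^\circ\|_\circ\le B$ and $c(M^\circ,z_p,z_q)\le-s<0$ for all $p,q$. Then, for every $\lambda>0$, Problem (1) is on-average-replace-two-stable with rate $2k^2B^2/(sn)$. For $n\ge2$,*
$$\mathbb E\,L_{\mathcal D}(M^*)\le\lambda B^2+\frac{4k^2B^2}{sn}.$$

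*Proof.* Write $c_{pq}(M)=c(M,z_p,z_q)$. By optimality, there are subgradients $\alpha_{pq}\in[0,1]$ of $[\cdot]_+$ at $c_{pq}(M^*)$ such that, for all $M\succeq0$,
$$\frac1{n^2}\sum_{p,q}\alpha_{pq}\big(c_{pq}(M)-c_{pq}(M^*)\big)+2\lambda\langle M^*,M-M^*\rangle_\circ\ge0.\tag{3}$$
We take the family $\alpha$ of least Euclidean norm, so that it is a function of $T$. Note that $\alpha_{pq}c_{pq}(M^*)=[c_{pq}(M^*)]_+$. Choosing $M=M^\circ$ in (3) gives
$$L_T(M^*)+\frac s{n^2}\sum_{p,q}\alpha_{pq}\le2\lambda\langle M^*,M^\circ-M^*\rangle_\circ\le\frac{\lambda B^2}2.\tag{4}$$

Let $M'$ and $\alpha'$ correspond to the sample $T'$ of Definition 3. Add (3) for $T$ at $M=M'$ to (3) for $T'$ at $M=M^*$. The two regularization terms sum to $-2\lambda\|M'-M^*\|_\circ^2$. A pair with $\{p,q\}\cap\{i,j\}=\emptyset$ contributes
$$n^{-2}(\alpha_{pq}-\alpha'_{pq})\big(c_{pq}(M')-c_{pq}(M^*)\big)\le0,$$
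because subgradients are monotone. Bounding the other pairs by the Lipschitz property, we get
$$\|M'-M^*\|_\circ\le\frac k{2\lambda n^2}\sum_{\{p,q\}\cap\{i,j\}\ne\emptyset}(\alpha_{pq}+\alpha'_{pq}).$$

Each of $T$ and $T'$ has law $\mathcal D^n$ and is independent of $(i,j)$. A fixed pair $\{p,q\}$ meets $\{i,j\}$ with probability at most $4/n$. By (4),
$$\mathbb E\|M'-M^*\|_\circ\le\frac k{2\lambda}\cdot\frac4n\cdot2\cdot\frac{\lambda B^2}{2s}=\frac{2kB^2}{sn}.$$
Multiplying by $k$ gives the stability rate.

If $i\ne j$, then $z_i$, $z_j$ and $M'$ are independent, and if $i=j$ the loss vanishes. So $\mathbb E\,l(M',z_i,z_j)=(1-1/n)\,\mathbb EL_{\mathcal D}(M^*)$. Also $\mathbb E\,l(M^*,z_i,z_j)=\mathbb EL_T(M^*)\le\lambda B^2/2$ by (4). The risk bound follows from $1-1/n\ge1/2$. $\square$

**The algorithm.** Let $0<\eta\le1$ and $s=\eta/4$. The first two steps handle the unknown scale $\beta$ and the absence of any bound on the inputs.

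1. Set aside $\lfloor n/4\rfloor$ disjoint pairs of examples. Let $D$ be the largest value of $\|x-x'\|\,\mathbf 1\{y=y'\}$ among them. If $D=0$, return $(M,\tau)=(I,0)$. Otherwise divide all inputs by $D$.
2. For each pair of remaining examples, let $\bar u$ be $x-x'$, shortened if necessary to squared length $1$ when $y=y'$ and to squared length $64\kappa$ when $y\ne y'$.
3. Solve Problem (1) on the remaining examples, with any $0<\lambda\le1/n$ and
$$l(M,z,z')=\big[yy'(\|\bar u\|_M^2-\gamma_{yy'})\big]_+,\qquad\gamma_1=1+s,\quad\gamma_{-1}=1+3s.$$
Return $M^*/D^2$ and $\tau=1+2s$.

**Theorem 3** (Upper bound). *Let $0<\eta\le1$. If $\rho\ge\rho_{\rm pair}+\eta$, then in every dimension the algorithm satisfies*
$$\mathbb E\,\mathrm{err}_{\rm pair}\le\frac{CK^2\kappa^4}{\eta^2n}.$$
*If only $\rho\ge1+\eta$, the same bound holds with $d$ in place of $K^2$.*

*Proof.* We may assume $n\ge4$. Call a test pair *long* if it is similar and $\|x-x'\|>D$. By exchangeability, this has probability at most $1/(\lfloor n/4\rfloor+1)\le4/n$. If $D=0$, only long pairs are misclassified.

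Now condition on the pairs of step 1, with $D>0$, and work in the rescaled units. Some similar pair has Euclidean length $1$, so $\beta\le1$ in these units. We exhibit a matrix $M^\circ\succeq0$ with $\|\bar u\|^2_{M^\circ}\le1$ on similar training pairs and $\|\bar u\|^2_{M^\circ}\ge1+\eta$ on dissimilar ones.

- If $\beta\le1/(2\kappa)$, take $M^\circ=I$. Dissimilar pairs have $\|x-x'\|^2\ge\rho/(\kappa\beta)\ge2$, and $\|I\|_\circ\le1$.
- If $\beta>1/(2\kappa)$, take $M^\circ$ from Theorem 1. A shortened dissimilar pair has $\|\bar u\|^2_{M^\circ}\ge64\kappa\beta/16\ge2$. Moreover $\|M^\circ\|_\circ^2\le1+\binom K2(2\kappa)^2\le2K^2\kappa^2$.

Theorem 2 thus applies to the at least $n/2$ remaining examples, with slack $s$, with $B^2=2K^2\kappa^2$ and, by (2), with $k=64\sqrt2\,\kappa$. A misclassified pair that is not long has loss at least $s$. Therefore
$$\mathbb E\,\mathrm{err}_{\rm pair}\le\frac4n+\frac{B^2}{sn}+\frac{8k^2B^2}{s^2n}.$$
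For the last claim, take $M^\circ=M_{\mathcal T}$ in the second case, and $B^2=d\kappa^2$. $\square$

### 4.3. Lower bound

We now construct tasks on which the loss of margin in Theorem 1 cannot be avoided. Let $N=4n<d$, let $e_0,\dots,e_N$ be orthonormal coordinate vectors, and put
$$h=\frac{\kappa+1}2,\qquad f=\frac{e_0}{\sqrt h}.$$
Fix a set $J\subseteq[N]$ and a gap $0<g\le1$. Each index $i\in[N]$ has a hidden type $\omega_i\in\{\mathsf L_+,\mathsf L_-,\mathsf H_+,\mathsf H_-,\mathsf O\}$. The type determines an example $z_i$ with input $x_i=a_if+b_ie_i$, as follows.

| Type | $a_i$ | $b_i$ | $y_i$ |
|---|---|---|---|
| $\mathsf L_\pm$ | $0$ | $\pm1/\sqrt2$ | 1 |
| $\mathsf H_\pm$, $i\notin J$ | $0$ | $\pm1/\sqrt{2\kappa}$ | 1 |
| $\mathsf H_\pm$, $i\in J$ | $g$ | $\pm1/\sqrt{2\kappa}$ | 2 |
| $\mathsf O$, two-class version | $-1/\sqrt2$ | $0$ | 1 |
| $\mathsf O$, three-class version | $-2$ if $i\in J$, $-3$ if $i\notin J$ | $0$ | 3 |

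Let $\mathcal D_\omega$ be the law of $z_i$ for a uniform $i\in[N]$.

**Lemma 3** (Compatibility of the hard tasks). *Let $0\le\delta\le g\theta/2$ and $8|J|\delta^2\le\theta^2$. In both versions and for every $\omega$, the distribution $\mathcal D_\omega$ is $(1+g^2+g\delta,\ \kappa)$-compatible with $I$, with $\beta=1$.*

*Proof.* Let $\Pi$ project onto the span of $e_0$ and of the $e_i$ of type $\mathsf H_\pm$. Define
$$v=\sum_{i:\,y_i=2}\frac{2\sqrt h\,\delta}{(\kappa-1)\,b_i}\,e_i,\qquad M_{\mathcal T}=I+(\kappa-1)\Big(\Pi-\tfrac12(e_0-v)(e_0-v)^T\Big).$$
Each nonzero squared coordinate of $v$ equals $4\kappa(\kappa+1)\delta^2/(\kappa-1)^2\le8\delta^2/\theta^2$, so $\|v\|\le1$. Thus $e_0-v$ lies in the range of $\Pi$ and has squared norm at most $2$. It follows that $I\preceq M_{\mathcal T}\preceq\kappa I$.

For $i\ne j$, put $A=a_i-a_j$ and $Z=\delta(\mathbf 1\{y_i=2\}-\mathbf 1\{y_j=2\})$. Let $t_i=0$ for type $\mathsf O$ and $t_i=1/2$ otherwise. Then
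$$
\begin{aligned}
\|x_i-x_j\|_{\mathcal T}^2&=\frac{\kappa A^2}h+t_i+t_j-\frac{\kappa-1}2\Big(\frac A{\sqrt h}-\frac{2\sqrt h\,Z}{\kappa-1}\Big)^2\\
&=A^2+t_i+t_j+2AZ-\frac{\kappa+1}{\kappa-1}Z^2 .
\end{aligned}
$$
There are three cases.

- For equal labels, $Z=0$ and the table gives $A^2+t_i+t_j\le1$.
- For labels 1 and 3, $Z=0$ and $A^2\ge4\ge1+g^2+g\delta$.
- If exactly one label is 2, the table gives $A^2+t_i+t_j\ge1+g^2$ and $AZ\ge g\delta$. Also $\frac{\kappa+1}{\kappa-1}Z^2\le2\delta^2/\theta\le g\delta$. The squared distance is therefore at least $1+g^2+g\delta$. $\square$

**Theorem 4** (Lower bound). *Let $d>4n$ and $\eta=\rho-\rho_{\rm pair}$. If $\eta\le0$, then $\mathcal E_{\rm pair}(n,d)\ge1/100$. If $0<\eta\le\theta_K^2/3$, then*
$$\mathcal E_{\rm pair}(n,d)\ge\frac1{100}\min\Big\{1,\ \frac{\theta_K^3}{32\,\eta^2n}\Big\}.$$
*Both bounds hold even if $\beta$ is known.*

*Proof.* If $K=2$ and $\kappa>2$, replace $\kappa$ by $2$. This shrinks the family of compatible distributions and leaves $\theta_K$ unchanged. We may thus assume $\theta_K=\theta$. Use the two-class version if $\theta\le1/2$. Otherwise $K\ge3$, and we use the three-class version.

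Set $g=\sqrt\theta$, $\delta=[\eta]_+/\sqrt\theta$ and $|J|=m$, where
$$m=2n\ \text{ if }\eta\le0,\qquad m=\min\big\{2n,\lfloor\theta^3/(8\eta^2)\rfloor\big\}\ \text{ if }\eta>0.$$
By Lemma 3, every $\mathcal D_\omega$ is $(\rho,\kappa)$-compatible.

Fix $(M,\tau)$, an index $i\in J$ and an index $j\notin J$. We claim that $(z_i,z_j)$ is misclassified for at least one of the 25 values of $(\omega_i,\omega_j)$. Suppose not, and put
$$\nu=f^TMf,\qquad\mu=(M_{ii}+M_{jj})/2 .$$
Averaging $\|x_i-x_j\|_M^2$ over the signs of $b_i$ and $b_j$ removes all cross terms. The pairs $(\mathsf L,\mathsf L)$ are similar and the pairs $(\mathsf H,\mathsf H)$ are dissimilar, so
$$\mu\le\tau,\qquad\theta\nu+(1-\theta)\mu>\tau.\tag{5}$$
In the three-class version, the similar pair $(\mathsf O,\mathsf O)$ gives $\nu\le\tau$, which contradicts (5). In the two-class version, the similar pairs $(\mathsf L,\mathsf O)$ and $(\mathsf O,\mathsf L)$ give $(\nu+\mu)/2\le\tau$. Since $\theta\le1/2$,
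$$\theta\nu+(1-\theta)\mu=2\theta\,\frac{\nu+\mu}2+(1-2\theta)\mu\le\tau,$$
which again contradicts (5). The claim is proved.

Now draw the types independently and uniformly. With probability at least $1-2n/N=1/2$, neither $i$ nor $j$ is sampled. On this event, $(\omega_i,\omega_j)$ is uniform and independent of the output of the learner. Summing over the $2m(N-m)$ ordered pairs with exactly one index in $J$, the expected error is at least
$$\frac{2m(N-m)}{N^2}\cdot\frac12\cdot\frac1{25}\ge\frac m{200\,n}.$$
Some $\omega$ achieves at least this average. For $0<\eta\le\theta^2/3$ we have $\theta^3/(8\eta^2)\ge1$, so its integer part is at least $\theta^3/(16\eta^2)$. $\square$

Fix $K$ and $\kappa$. Theorems 3 and 4 show that the sample size is dimension-free exactly when $\rho>\rho_{\rm pair}$. For fixed $\rho\le\rho_{\rm pair}$ and any fixed error below $1/100$, it is $\Theta(d)$. For $d>4n$ and $0<\rho-\rho_{\rm pair}\le\theta_K^2/3$, they give, with no logarithmic factor,
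$$\mathcal E_{\rm pair}(n,d)\asymp\min\Big\{1,\ \frac1{n(\rho-\rho_{\rm pair})^2}\Big\}.$$

In the hard tasks the label is a known function of the coordinate along $e_0$, so classification requires no example at all. The whole difficulty lies in expressing the classes through a metric.

### 4.4. Ranking neighbours

A nearest neighbour rule only compares distances from the same query, so it needs no global threshold $\tau$. This lowers the critical ratio, but a transition remains.

We use the standard guarantee for projected stochastic subgradient descent (Shalev-Shwartz & Ben-David, 2014, Chapter 14). Consider a convex $k$-Lipschitz loss on a closed convex set, and run $m$ steps of size $B/(k\sqrt m)$ on independent observations. The expected risk of the average iterate exceeds that of any feasible point within distance $B$ of the starting point by at most $kB/\sqrt m$.

**Theorem 5** (Ranking threshold). *If $\rho\le\rho_{\rm rank}$ and $d>4n$, then $\mathcal E_{\rm rank}(n,d)\ge1/3000$. If $\rho\ge\rho_{\rm rank}+\eta$ with $0<\eta\le1$, then for every $d$,*
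$$\mathcal E_{\rm rank}(n,d)\le\frac{C\kappa^2}{\eta^3}\Big(\frac Kn\Big)^{1/3}.$$

*Proof of the lower bound.* Use the two-class version of Lemma 3 with $J=[N]$, $g=\sqrt{\theta/2}$ and $\delta=0$. Fix $M$ and distinct indices $i,j,r$, and let $\nu=f^TMf$.

Suppose that $(z_i,z_j,z_r)$ is correctly ranked whenever $\omega_i=\mathsf L_\pm$, $\omega_j\in\{\mathsf L_\pm,\mathsf O\}$ and $\omega_r=\mathsf H_\pm$. Averaging over signs and cancelling $M_{ii}/2$ gives
$$M_{jj}<\theta\nu+(1-\theta)M_{rr},\qquad\nu<\theta\nu+(1-\theta)M_{rr}.$$
The second inequality gives $\nu<M_{rr}$, and the first then gives $M_{jj}<M_{rr}$. Hence, whenever $M_{jj}\ge M_{rr}$, at least one of the 125 combinations of types produces an error.

Draw the types independently and uniformly. At least $3n$ indices are not sampled, and their types are independent of the output. The ordered triples of distinct unsampled indices form a fraction at least $3n(3n-1)(3n-2)/N^3\ge6/64$ of all triples. At least half of them have $M_{jj}\ge M_{rr}$. The expected error is therefore at least $3/8000$.

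*Proof of the upper bound.* Call a triple *relevant* if $y=y'\ne y''$. On relevant triples, let
$$\ell(M)=\Big[\frac\eta3+\frac{\|x-x'\|_M^2-\|x-x''\|_M^2}{\|x-x''\|^2}\Big]_+,$$
and let $\ell=0$ on the others. Then $\mathrm{err}_{\rm rank}(M)\le3\,\mathbb E\ell(M)/\eta$. This loss does not change when the inputs are rescaled, so we may assume $\beta=1$. Relevant triples then satisfy $\|x-x'\|^2\le1$ and $\|x-x''\|^2\ge1/\kappa$. Hence $\ell$ is convex and $2\kappa$-Lipschitz for the Frobenius norm.

*Step 1: a witness.* Let $\bar x_y$ be the mean of class $y$. Let $\Sigma$ be the covariance operator of $x-\bar x_y$ for the inner product of $M_{\mathcal T}$. As in Lemma 2, $\operatorname{tr}\Sigma\le1/2$.

For an integer $q\ge1$, let $V$ be spanned by the class means and the $q$ leading eigenvectors of $\Sigma$ (all of them if $q\ge d$). Lemma 1 gives $M^\circ=I+\Delta=M_{\mathcal T}-R$, with $\|\Delta\|_{\mathcal F}\le\kappa\sqrt{K+q}$.

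Put $\xi=R^{1/2}x$ and $\Gamma=\mathbb E\,\xi\xi^T$. Since $R$ vanishes on $V$, we have $\xi=R^{1/2}(I-P)(x-\bar x_y)$. The operator $(I-P)\Sigma(I-P)$ has norm at most $\operatorname{tr}\Sigma/q$, and $R\preceq\theta M_{\mathcal T}$. Therefore
$$\mathbb E\xi=0,\qquad\operatorname{tr}\Gamma\le\frac12,\qquad\|\Gamma\|_{\rm op}\le\frac1{2q},\qquad\|\xi-\xi'\|^2\le\theta\ \text{ if }y=y'.$$
On a relevant triple,
$$
\begin{aligned}
\|x-x''\|^2_{M^\circ}-\|x-x'\|^2_{M^\circ}&\ge\rho-1-\|\xi-\xi''\|^2+\|\xi-\xi'\|^2\\
&\ge\frac\theta2+\eta-\|\xi''\|^2+2\langle\xi,\xi''-\xi'\rangle .
\end{aligned}\tag{6}
$$

*Step 2: two rare events.* We have $\mathbb E\langle\xi,\xi''-\xi'\rangle^2=2\operatorname{tr}\Gamma^2\le1/(2q)$. So $|\langle\xi,\xi''-\xi'\rangle|>\eta/8$ with probability at most $32/(q\eta^2)$.

For a class $a$, let $G_a$ be the event $\{y=a,\ \|\xi\|^2>\theta/2+\eta/4\}$ and let $p_a$ be its probability. Any two examples in $G_a$ have $\langle\xi,\xi'\rangle\ge\eta/4$. With the Cauchy–Schwarz inequality, this gives
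$$\frac\eta4\,p_a^2\le\big\|\mathbb E[\xi\mathbf 1_{G_a}]\big\|^2\le p_a\|\Gamma\|_{\rm op}\le\frac{p_a}{2q}.$$
So $\|\xi''\|^2>\theta/2+\eta/4$ with probability at most $2K/(q\eta)$.

*Step 3: conclusion.* Outside these two events, the right side of (6) is at least $\eta/2$. We also have $\|x-x'\|^2_{M^\circ}\le1$ and $M^\circ\succeq I$, so
$$\frac{\|x-x''\|^2_{M^\circ}-\|x-x'\|^2_{M^\circ}}{\|x-x''\|^2}\ge\frac{\eta/2}{1+\eta/2}\ge\frac\eta3$$
and $\ell(M^\circ)=0$. On every triple, $\ell(M^\circ)\le\kappa$. Hence $\mathbb E\ell(M^\circ)\le18K\kappa/(q\eta^2)$.

Run projected stochastic subgradient descent over $\{M\succeq0\}$, started at the source $I$, on $m=\lfloor n/3\rfloor$ disjoint triples. Its expected ranking error is at most
$$\frac3\eta\Big(\frac{18K\kappa}{q\eta^2}+2\kappa^2\sqrt{\frac{K+q}m}\Big).$$
If $m\ge K$, take $q=K\lceil(m/K)^{1/3}\rceil$. If $m<K$, the stated bound is trivial. $\square$

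## 5. Conclusion

We determined the exact margin ratios at which a source metric of bounded distortion can be repaired from a dimension-free number of examples. Above the threshold, a weighted source with a low-rank correction suffices, and for pairs biased regularization learns at the optimal rate near the transition. At or below it, every learner needs a number of examples proportional to the dimension.

The analysis assumes exactly separated classes and no additional unlabelled data. Our upper and lower bounds do not match in their dependence on $K$ and $\kappa$, and we do not claim that the rate $n^{-1/3}$ for ranking is optimal. Closing these gaps and locating the thresholds under label noise are natural next steps.
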